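# Two-Sided Convergence Bounds for the Preconditioned Block Conjugate Gradient Algorithm with Large Gaussian Blocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

O'Leary's bound for the preconditioned block conjugate gradient algorithm with $s$ columns removes $s-1$ eigenvalues from the condition number. For starting blocks whose columns are independent and centered, with a common nonsingular covariance, we replace it by a deterministic quantity $\Phi_k(t)$. This is the value of a least squares problem for one scalar polynomial, in a norm defined by a matrix equation. The covariance need not commute with the preconditioned matrix. For Gaussian columns, the squared error after $k$ steps, averaged over the block, lies with high probability between $(1-\varepsilon)\Phi_k((1+\varepsilon)s)$ and $(1+\varepsilon)\Phi_k((1-\varepsilon)s)$, provided that $s$ exceeds a parameter $\nu$ by a power of $1/\varepsilon$ times logarithmic factors. Here $\nu\le k$ always, and $\nu=1$ in the commuting case. Without this proviso, and also for random signs, a trimmed mean of the squared error is at most $\Phi_k(t)$, with $t+1$ of order $s/\log(ks)$. Both results extend to block GMRES for any nonsingular matrix, with $\nu=k$, and there the dependence on $k$ is necessary up to logarithms. Exact arithmetic is assumed.

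## 1. INTRODUCTION

The block conjugate gradient (B-CG) algorithm solves $s$ systems $AX^*=B$ together and lets each system use the directions generated by the others. Let $A$ and the preconditioner $M$ be symmetric positive definite of order $n$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $MA$. O'Leary [15, Theorem 5] proved that the error in column $m$ satisfies

$$\|e_m^{(k)}\|_A^2\le c_1\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k},\qquad \kappa=\lambda_n/\lambda_s. \tag{1}$$

The constant $c_1$ involves an angle between the other starting columns and $s-1$ eigenvectors. She also asked for bounds adapted to the eigenvalue distribution, like those of Axelsson [1] and Greenbaum [9] for one vector.

For one vector, Beckermann and Kuijlaars [3] later described superlinear convergence by potential theory. Schaerer, Szyld, and Torres [17] gave a posteriori superlinear bounds for B-CG. Chen, Huber, Lin, and Zaid [5] appended $s$ Gaussian columns to a given right hand side. They removed the $r$ largest eigenvalues from the condition number after a delay of about $r/s$ steps, up to logarithms of the dimension and of eigenvalue gaps. Chen, Epperly, Meyer, Musco, and Rao [4] and Kressner and Shao [14] estimated how well a random block Krylov space captures an invariant subspace of dimension larger than $s$. These results are upper estimates. They do not determine the error on a given problem.

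Our aim is to determine it when the starting block is random and large. Preconditioning is an obstacle. Even for standard Gaussian right hand sides, the components along different eigenvectors of the preconditioned matrix are in general dependent, so the problem does not reduce to one about eigenvalues. We therefore allow an arbitrary nonsingular covariance, define a deterministic function $\Phi_k(t)$, and prove three results.

(1) For Gaussian columns and $s\ge C\nu\varepsilon^{-14}\ln^3(8ns/\delta)$, with probability at least $1-\delta$,
$$(1-\varepsilon)\,\Phi_k((1+\varepsilon)s)\ \le\ \frac1s\sum_{m=1}^s\|e_m^{(k)}\|_A^2\ \le\ (1+\varepsilon)\,\Phi_k((1-\varepsilon)s). \tag{2}$$
Here $C$ is absolute, and no eigenvalue gap or angle enters. The parameter $\nu$ is at most $k$. For standard Gaussian $B$ and $X^{(0)}=0$ it is also at most the condition number of $M$.

(2) For Gaussian columns or random signs, and whatever the value of $\nu$, the mean of $\|e_m^{(k)}\|_A^2$ with the worst fraction $\delta$ of outcomes discarded is at most $\Phi_k(t)$. Here $t=(s-1)/(2\ln(ks/\delta))-1$, assumed positive.

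(3) Both statements hold for the residuals of block GMRES on any nonsingular matrix, with $\nu=k$. In that generality $k$ cannot be replaced by $o(k/\ln^3k)$.

The equation defining $\Phi_k(t)$ contains a sum of $k$ terms. Keeping only one of them already gives a bound of the form (1), with any $r<t$ eigenvalues removed. The lower bound in (2) shows that keeping all of them leaves nothing to gain, under its hypotheses, beyond the factors $1\pm\varepsilon$.

Several ideas come from elsewhere. For $k=1$ our equation is the one used by Dereziński, Liang, Liao, and Mahoney [7] for the expected residual projection of a sketch, which they justified for sketch sizes below the stable rank. For general $k$ it is a limiting case of the matrix Dyson equation [12, 13]. We use its solution to normalize the problem, in the manner of operator scaling [11]. This makes the inequalities of Bandeira, Boedihardjo, and van Handel [2] applicable regardless of conditioning. The recursion for an expected Schur complement in Sec. 3 is modeled on the analysis of randomly pivoted Cholesky [6].

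In Sec. 2 we define $\Phi_k$ and relate it to (1). Sections 3 and 4 contain the one-sided and two-sided bounds. Indefinite and nonsymmetric matrices are treated in Sec. 5, and limitations are discussed in Sec. 6.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For a vector or matrix $X$ we put $\|X\|_W^2=\operatorname{tr}[X^TWX]$. The set of polynomials $p$ of degree at most $k$ with $p(0)=1$ is $\mathcal P_k$. The letter $C$ denotes absolute constants, not always the same.

## 2. THE BLOCK CONJUGATE GRADIENT ALGORITHM AND A WEIGHT MATRIX

Put $H=A^{1/2}MA^{1/2}$ and $f_l=A^{1/2}e_l^{(0)}$. The only property of B-CG that we use is its optimality [15, Theorem 2]:

$$\|e_m^{(k)}\|_A=\operatorname{dist}\big(f_m,\ \operatorname{sp}\{H^jf_l:\ 1\le j\le k,\ \text{all }l\}\big). \tag{3}$$

If a block loses rank, we take (3) as the definition. We assume that $k\ge1$ is less than the degree of the minimal polynomial of $H$, since otherwise all errors vanish.

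Fix a nonsingular $n\times n$ matrix $G$. Columns are called *random* if $f_l=G\omega_l$, where all entries of the vectors $\omega_l$ are independent, with mean 0, variance 1, and fourth moment at most 3. They are *Gaussian* if these entries are standard normal. For example, $B=(\omega_1,\dots,\omega_s)$ and $X^{(0)}=0$ give $G=-A^{-1/2}$.

Let $\chi$ be any number such that $\Sigma_0\preceq GG^T\preceq\chi\Sigma_0$ for some positive definite $\Sigma_0$ commuting with $H$, and put

$$\nu=\min(k,\chi).$$

In the example, $\Sigma_0=\lambda_{\min}(M)H^{-1}$ shows that $\chi$ can be taken to be the condition number of $M$.

Let $\mathcal V$ be the $k$-dimensional space of matrices spanned by $HG,\dots,H^kG$. For $W\succ0$, choose a basis $V_1,\dots,V_k$ of $\mathcal V$ that is orthonormal for $\|\cdot\|_W$, and define

$$\mathcal Q(W)=\sum_{j=1}^kV_jV_j^T.$$

If $\Gamma(W)$ has entries $\operatorname{tr}[(H^iG)^TWH^jG]$, then $x^T\mathcal Q(W)x=\operatorname{tr}[\Gamma(W)^{-1}\Gamma(xx^T)]$. Hence $\mathcal Q$ is independent of the basis, continuous, order reversing, and homogeneous of degree $-1$. For $t\ge0$ we consider the equation

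$$W^{-1}=I+t\,\mathcal Q(W). \tag{4}$$

We call $W\succ0$ an *upper solution* if (4) holds with $\preceq$, and a *lower solution* if it holds with $\succeq$. For a solution $W_t$ we define

$$\Phi_k(t)=\min_{p\in\mathcal P_k}\|p(H)G\|_{W_t}^2,\qquad \phi_k(t,f)=\min_{p\in\mathcal P_k}\|p(H)f\|_{W_t}^2.$$

Both are defined to be zero when (4) has no positive definite solution. Since $W_0=I$, the number $\phi_k(0,f)$ is the squared error of the single vector algorithm.

LEMMA 1.

(a) *For given $t$, every lower solution is $\preceq$ every upper solution.*

(b) *There is $t_*\in(0,n/k]$ such that (4) is solvable exactly for $0\le t<t_*$. The solution is unique, decreases with $t$, and satisfies $\operatorname{tr}[I-W_t]=kt$. It is the limit of the iteration $W\mapsto(I+t\mathcal Q(W))^{-1}$ started at $I$.*

(c) *$\Phi_k(t)$ and $\phi_k(t,f)$ are nonincreasing in $t$ and tend to zero as $t\uparrow t_*$.*

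*Proof.* (a): Let $W$ be a lower and $W'$ an upper solution, and let $\mu$ be the least number with $W\preceq\mu W'$. If $\mu>1$, then
$$W^{-1}\succeq I+\mu^{-1}t\mathcal Q(W')\succ\mu^{-1}\big(I+t\mathcal Q(W')\big)\succeq(\mu W')^{-1},$$
contradicting the choice of $\mu$.

(b): Uniqueness follows from (a). The iteration preserves order and $I$ is an upper solution, so the iterates are decreasing upper solutions. If a lower solution exists, it bounds them below, and they converge to a solution.

A solution $W_t$ is a lower solution for every smaller parameter. Also $W_t/2$ is a lower solution for $t'>t$ whenever $(t'-t)\|\mathcal Q(W_t)\|\le1/2$. Thus the solvable parameters form an interval $[0,t_*)$, on which $W_t$ decreases. Finally, $\operatorname{tr}[I-W_t]=t\operatorname{tr}[W_t\mathcal Q(W_t)]=kt$, so $kt<n$.

(c): Monotonicity follows from (b). Let $W_*=\lim_{t\uparrow t_*}W_t$. If $\Gamma(W_*)$ were nonsingular, then $\mathcal Q(W_t)$ would converge and $W_*$ would be a positive definite solution at $t_*$. Hence $W_*^{1/2}v(H)G=0$ for a nonzero polynomial $v$ of degree at most $k$. Cancelling $G$ and a power of $H$ gives $W_*^{1/2}p(H)=0$ for some $p\in\mathcal P_k$. ∎

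By (a), each upper solution gives an upper bound for $\Phi_k(t)$. The next lemma obtains the rate in (1) in this way. Its last step is O'Leary's device of cancelling the exceptional eigencomponents.

LEMMA 2. *Let $r<\min(t,n)$. Let $\Pi$ be the orthogonal projector onto the span of $n-r$ orthonormal eigenvectors of $H$ with eigenvalues in $[a,b]$, where $0<a<b$. With $\kappa=b/a$ and $X=G^{-1}H^{-1}(I-\Pi)G$,*
$$\Phi_k(t)\le4\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2(k-1)}\left(\|\Pi G\|_F^2+\frac{\|X\|_F^2\,\|\Pi HG\|_F^2}{t-r}\right).$$

*Proof.* The scaled Chebyshev polynomial $p\in\mathcal P_{k-1}$ satisfies $|p|\le\beta$ on $[a,b]$, where $\beta=2((\sqrt\kappa-1)/(\sqrt\kappa+1))^{k-1}$. Put
$$V=Hp(H)G\in\mathcal V,\qquad \gamma=\frac{t-r}{\beta^2\|\Pi HG\|_F^2},\qquad W=(I+\gamma VV^T)^{-1}.$$
Since $V-\Pi V$ has rank at most $r$,
$$\gamma\|V\|_W^2=\sum_i\frac{\gamma\sigma_i(V)^2}{1+\gamma\sigma_i(V)^2}\le r+\gamma\|\Pi V\|_F^2\le t.$$
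Taking $V/\|V\|_W$ as the first basis element gives $t\mathcal Q(W)\succeq\gamma VV^T$. So $W$ is an upper solution. Now $\|y\|_W^2=\min_x(\|y-Vx\|^2+\|x\|^2/\gamma)$ and $p(H)G-VX=p(H)\Pi G$. Therefore $\|p(H)G\|_W^2\le\beta^2\|\Pi G\|_F^2+\|X\|_F^2/\gamma$. ∎

We now set up the normalization used in both main proofs. Fix $0<t<t_*$, and write
$$W=W_t,\qquad K=I-W,\qquad U_j=W^{1/2}V_j,\qquad Z_l=(U_1\omega_l,\dots,U_k\omega_l).$$

LEMMA 3. *We have $0\preceq K\preceq I$, and*
$$\mathbb E\,Z_l^TZ_l=I,\qquad \mathbb E\,Z_lZ_l^T=\sum_jU_jU_j^T=K/t,\qquad \sum_jU_j^TU_j\preceq(\nu/t)I.$$

*Proof.* The first identity says that the $U_j$ are orthonormal for $\|\cdot\|_F$. The second is (4) multiplied on both sides by $W^{1/2}$. It gives $0\preceq K\preceq I$ and $t\|U_j\|^2\le1$, hence the last assertion with $k$ in place of $\nu$.

To obtain $\chi$, write $V_j=v_j(H)G$ and $Q=\sum_jv_j(H)^2$. Then $\mathcal Q(W)\succeq\Sigma_0Q$, so $W\preceq(I+t\Sigma_0Q)^{-1}$. The last matrix commutes with $H$, and thus
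$$t\sum_jU_j^TU_j\preceq G^T\,tQ(I+t\Sigma_0Q)^{-1}G\preceq G^T\Sigma_0^{-1}G\preceq\chi I.\qquad∎$$

For $D\succ0$ and a matrix $Z$ with $n$ rows, define the symmetric matrix $S(D,Z)$ by

$$y^TS(D,Z)y=\min_c\,(y-Zc)^TD^{-1}(y-Zc). \tag{5}$$

It decreases as $D$ increases. If the columns of $N$ are a basis of $\ker Z^T$, projection onto the range of $D^{1/2}N$ gives

$$S(D,Z)=N(N^TDN)^{-1}N^T, \tag{6}$$

with $S(D,Z)=0$ if the kernel is trivial. Suppose that $Z$ consists of the blocks $Z_l$ for all $l\ne m$, and possibly $Z_m$ if column $m$ is random. Then (3) becomes

$$\|e_m^{(k)}\|_A^2=\min_{p\in\mathcal P_k}\ y_p^T\,S(W,Z)\,y_p,\qquad y_p=W^{1/2}p(H)f_m. \tag{7}$$

When $Z_m$ is included, every $p$ gives the same value. Our task is to show that $S(W,Z)$ acts on these vectors like the identity.

## 3. AN UPPER BOUND FOR ANY NUMBER OF STEPS

A nearly dependent starting block can produce an exceptionally large error, so we discard a small set of outcomes. For a random variable $F\ge0$ define the trimmed mean
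$$\mathbb E_\delta F=\inf\{\mathbb E[uF]:\ 0\le u\le1,\ \mathbb Eu\ge1-\delta\},$$
where $u$ ranges over random variables. Markov's inequality gives $\mathbb P(F>x)\le\delta+\mathbb E_\delta F/x$ for $x>0$.

LEMMA 4. *For a random column, $\mathbb E(Z_lZ_l^T)^2\preceq(2+1/t)K/t$.*

*Proof.* Write $Z_l=\sum_a\xi_aJ_a$, where the $\xi_a$ are the entries of $\omega_l$. By Lemma 3, $\sum_aJ_a^TJ_a=I$ and $\sum_aJ_aJ_a^T=K/t$. For a vector $x$ put $x_{ab}=J_aJ_b^Tx$. Then
$$\mathbb E\|Z_lZ_l^Tx\|^2=\Big\|\sum_ax_{aa}\Big\|^2+\sum_a\operatorname{Var}(\xi_a^2)\|x_{aa}\|^2+\sum_{a<b}\|x_{ab}+x_{ba}\|^2.$$
The first term is $\|Kx\|^2/t^2\le x^TKx/t^2$. The others sum to at most $2\sum_{a,b}\|x_{ab}\|^2=2x^TKx/t$. ∎

THEOREM 1. *Let the $s-1$ columns other than column $m$ be random. Let $t>0$ and $\delta<1$ satisfy*
$$\delta\ge kt\left(1-\frac1{2t+2}\right)^{s-1}.$$
*If $f_m$ is any fixed vector, then $\mathbb E_\delta\|e_m^{(k)}\|_A^2\le\phi_k(t,f_m)$. If column $m$ is also random, then $\mathbb E_\delta\|e_m^{(k)}\|_A^2\le\Phi_k(t)$.*

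NOTE. For $0<\delta\le1/2$ the hypothesis holds with $t=(s-1)/(2\ln(ks/\delta))-1$, whenever this is positive. It does not involve $n$, $A$, $M$, or $G$.

*Proof.* By Lemma 1(c) it suffices to treat $t<t_*$. Put
$$\beta_j=\left(\frac{2t+1}{2t+2}\right)^{s-1-j},\qquad N_j=(W+\beta_jK)^{-1},\qquad 0\le j\le s-1.$$
Then $\|N_j\|\le1/\beta_j$ and $N_{s-1}=I$. Take $m=s$, and let $S_j=S(W+\beta_0K,(Z_1,\dots,Z_j))$.

We claim that $\mathbb ES_j\preceq N_j$. For $j=0$ this is an equality. Suppose it holds for $j$, and put $P=Z_{j+1}Z_{j+1}^T$. Choosing the coefficient of $Z_{j+1}$ in (5) to be $\alpha Z_{j+1}^TN_jy$ gives
$$S_{j+1}\preceq(I-\alpha PN_j)^TS_j(I-\alpha PN_j).$$
Since $P$ and $S_j$ are independent, Lemmas 3 and 4 yield
$$\mathbb ES_{j+1}\preceq N_j-\frac1t\left(2\alpha-\frac{\alpha^2(2+1/t)}{\beta_j}\right)N_jKN_j.$$
For $\alpha=\beta_j/(2+1/t)$ the right side is
$$N_j-\frac{\beta_j}{2t+1}N_jKN_j\preceq\left(N_j^{-1}+\frac{\beta_j}{2t+1}K\right)^{-1}=N_{j+1}.$$
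This proves the claim. In particular $S'=S_{s-1}$ satisfies $\mathbb ES'\preceq I$.

It remains to remove the term $\beta_0K$. Let $Z=(Z_1,\dots,Z_{s-1})$ and $\Theta=\beta_0\operatorname{tr}[KS']$. Then $\mathbb E\Theta\le\beta_0kt\le\delta$. With $N$ as in (6), bounding a largest eigenvalue by a trace gives
$$\beta_0N^TKN\preceq\Theta\,N^T(W+\beta_0K)N.$$
Hence $N^TWN\succeq(1-\Theta)N^T(W+\beta_0K)N$. For $u=\max(1-\Theta,0)$ it follows from (6) that $uS(W,Z)\preceq S'$, and $\mathbb Eu\ge1-\delta$. By (7) and independence, every fixed $p\in\mathcal P_k$ satisfies
$$\mathbb E\big[u\|e_m^{(k)}\|_A^2\big]\le\mathbb E\,y_p^TS'y_p\le\mathbb E\|p(H)f_m\|_W^2.$$
Minimizing over $p$ gives both conclusions. ∎

## 4. TWO-SIDED BOUNDS FOR GAUSSIAN BLOCKS

We first state the results from random matrix theory that we need. Let $\mathcal X=J_0+\sum_{a\ge1}g_aJ_a$, with real symmetric coefficients of order $d$ and independent standard normal $g_a$. Its free model is the operator
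$$\mathcal X_{\rm free}=J_0\otimes1+\sum_{a\ge1}J_a\otimes(\ell_a+\ell_a^*),$$
where the $\ell_a$ are the creation operators on the full Fock space, so that $\ell_a^*\ell_b=\delta_{ab}1$. Put $\sigma^2=\|\sum_{a\ge1}J_a^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal X$.

LEMMA 5 (Bandeira, Boedihardjo, and van Handel [2, Sec. 2]).

(a) *For $x\ge0$, with probability at least $1-e^{-x}$, every eigenvalue of $\mathcal X$ is within $C(\sqrt{v\sigma}\,(\ln d)^{3/4}+v\sqrt x)$ of the spectrum of $\mathcal X_{\rm free}$.*

(b) *Let $J_0=0$, and let $\Xi$ be a complex matrix with $\operatorname{Im}\Xi\succ0$. Let $\mathcal G$ be the solution of $\mathcal G^{-1}+\sum_aJ_a\mathcal GJ_a=\Xi$ with $\operatorname{Im}\mathcal G\prec0$. Then*
$$\|\mathbb E(\Xi-\mathcal X)^{-1}-\mathcal G\|\le Cv^2\sigma^2\|(\operatorname{Im}\Xi)^{-1}\|^5.$$

In [2], $\mathcal G$ is defined as the expected resolvent of the free model. It satisfies the stated equation by [12], and the solution is unique by [13].

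We also use three standard inequalities for a smooth function $h$ of a standard Gaussian vector. If $h$ is $\Lambda$-Lipschitz, then $\operatorname{Var}h\le\Lambda^2$ and $\mathbb P(h-\mathbb Eh>\Lambda x)\le e^{-x^2/2}$. For $q\ge2$, by [16],

$$(\mathbb E|h-\mathbb Eh|^q)^{1/q}\le C\sqrt q\,(\mathbb E\|\nabla h\|^q)^{1/q}. \tag{8}$$

For the rest of this section there are $s$ Gaussian columns, and $\Omega=(\omega_1,\dots,\omega_s)$. We fix $0<\varepsilon,\delta\le1/2$ and assume

$$s\ge C_0\,\nu\,\varepsilon^{-14}L^3,\qquad L=\ln(8ns/\delta), \tag{9}$$

where $C_0$ is a sufficiently large absolute constant. Put $\zeta=\nu/s$. For $0<t<t_*$ let $\tau=t/s$ and $Z=\sqrt\tau\,(Z_1,\dots,Z_s)$. This matrix is linear in $\Omega$, and Lemma 3 gives

$$\mathbb EZZ^T=K,\qquad \mathbb EZ^TZ=\tau I,\qquad \|Z\|_F^2\le\zeta\|\Omega\|_F^2. \tag{10}$$

We consider two cases. In each, positive numbers $\theta$ and $\eta$ are linked by $(1-\theta)(\tau+\eta)=1$.

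*Case U:* $\tau\le1-\varepsilon$ and $\theta=\varepsilon^3$. Then $\varepsilon\le\eta\le2$.

*Case L:* $\tau=1+\varepsilon$ and $\eta=\varepsilon^4$. Then $\varepsilon/2\le\theta<1$.

In both cases

$$\theta\ge\varepsilon^3,\qquad\eta\ge\varepsilon^4,\qquad\theta^3\eta\ge\varepsilon^{10},\qquad\theta^3\eta^2\ge\varepsilon^{11}/8. \tag{11}$$

By (10), any $\mathcal X$ whose random part consists of the two off-diagonal blocks $Z$ and $Z^T$ has $\sigma^2\le2$ and $v^2\le2\zeta$.

We compare $S=S(W,Z)$ with the regularized matrix
$$\hat S=(D+\eta^{-1}ZZ^T)^{-1},\qquad D=W+\theta K.$$
Note that $\theta I\preceq D\preceq I$. Let $\hat S_l$ be defined like $\hat S$, with the $l$th block of $Z$ deleted. Both have norm at most $1/\theta$, and the Woodbury formula gives

$$0\preceq\hat S_l-\hat S\preceq(\tau/\eta)\,\hat S_lZ_lZ_l^T\hat S_l. \tag{12}$$

LEMMA 6. *In both cases:*

(a) *The maps $\Omega\mapsto\hat S$ and $\Omega\mapsto\hat S_l$ are Lipschitz in the Frobenius norm, with constant $\Lambda=2\varepsilon^{-5}\sqrt\zeta$.*

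(b) *$\|\mathbb E\hat S-I\|\le C\varepsilon^3$ and $\|\mathbb E\hat S_l-I\|\le C\varepsilon^3$.*

*Proof.* (a): We have $d\hat S=-\eta^{-1}\hat S(dZ\,Z^T+Z\,dZ^T)\hat S$. Also $\hat SZZ^T\hat S\preceq\eta\hat S$, so $\|\hat SZ\|^2\le\eta/\theta$. Hence $\|d\hat S\|_F\le2(\theta^3\eta)^{-1/2}\|dZ\|_F$, and (10) and (11) apply. The same argument covers $\hat S_l$.

(b): With $\alpha=\sqrt{\eta/\theta}$, take
$$\mathcal X=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad\Xi=i\begin{pmatrix}\alpha D&0\\0&\alpha^{-1}\eta I\end{pmatrix},\qquad\mathcal G=-i\begin{pmatrix}\alpha^{-1}I&0\\0&\alpha(1-\theta)I\end{pmatrix}.$$
By (10), $\mathcal G^{-1}+\mathbb E\,\mathcal X\mathcal G\mathcal X$ is block diagonal, with blocks
$$i\alpha\big(I-(1-\theta)K\big)=i\alpha D,\qquad i\alpha^{-1}\big((1-\theta)^{-1}-\tau\big)I=i\alpha^{-1}\eta I.$$
So $\mathcal G$ is the solution in Lemma 5(b). The leading block of $(\Xi-\mathcal X)^{-1}$ is $-i\alpha^{-1}\hat S$, and $\operatorname{Im}\Xi\succeq\sqrt{\theta\eta}\,I$. Therefore
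$$\|\mathbb E\hat S-I\|\le C\alpha\zeta(\theta\eta)^{-5/2}=C\zeta\theta^{-3}\eta^{-2}\le C\varepsilon^3.$$
Finally, $\tau\,\mathbb EZ_lZ_l^T=K/s$, so (12) gives $\|\mathbb E\hat S_l-\mathbb E\hat S\|\le1/(s\theta^2\eta)\le\varepsilon^3$. ∎

LEMMA 7. *With probability at least $1-e^{-L}$, we have $S\preceq(1+72\varepsilon)\hat S$ in Case U, and $S\succeq\hat S-72\varepsilon I$ in Case L.*

*Proof.* Let $Y=\begin{pmatrix}W^{1/2}\\Z^T\end{pmatrix}$ in Case U and $Y=Z$ in Case L. We first show that, with the stated probability,

$$Y^TY\succeq(\varepsilon^2/36)I. \tag{13}$$

Write $Y=Y_0+\sum_ag_aY_a$, and note that $Y_0^TY_a=0$ for $a\ge1$. The free model of $Y$ is $Y_{\rm free}=\mathcal A+\mathcal B$, where
$$\mathcal A=Y_0\otimes1+\sum_aY_a\otimes\ell_a,\qquad\mathcal B=\sum_aY_a\otimes\ell_a^*.$$
Then $\mathcal A^*\mathcal A=(\mathbb EY^TY)\otimes1$ and $\mathcal B\mathcal B^*=(\sum_{a\ge1}Y_aY_a^T)\otimes1$. In Case U, $\mathcal A$ is an isometry and $\|\mathcal B\|^2\le1-\varepsilon$. In Case L, $\mathcal A^*\mathcal A=(1+\varepsilon)I$ and $\|\mathcal B\|\le1$. In either case $Y_{\rm free}^*Y_{\rm free}\succeq\gamma^2I$ with $\gamma=\varepsilon/3$.

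Let $\mathcal X=\begin{pmatrix}\gamma I&Y\\Y^T&0\end{pmatrix}$. For real $\mu<\gamma$, a Schur complement shows that $\mathcal X-\mu I$ is invertible exactly when $Y^TY+\mu(\gamma-\mu)I$ is invertible. The same holds for the free models. Thus the spectrum of $\mathcal X_{\rm free}$ avoids $[-\gamma/2,\gamma/2]$.

The order of $\mathcal X$ is at most $2n+ks\le e^L$. By (9), the distance in Lemma 5(a) with $x=L$ is at most $\gamma/4$. Hence, with probability at least $1-e^{-L}$, $\mathcal X$ has no eigenvalue in $[-\gamma/4,0]$. Then $Y^TY$ has none in $[0,5\gamma^2/16]$, which proves (13).

In Case U, (13) gives $W+\eta^{-1}ZZ^T\succeq(\varepsilon^2/72)I$. Since $\theta K\preceq\varepsilon^3I$,
$$S\preceq(W+\eta^{-1}ZZ^T)^{-1}\preceq(1+72\varepsilon)\hat S.$$
The first inequality holds because the middle matrix arises by adding $\eta\|c\|^2$ to the objective in (5).

In Case L, $T=Z^TD^{-1}Z\succeq(\varepsilon^2/36)I$, so $T^{-1}-(T+\eta I)^{-1}\preceq36\varepsilon^2T^{-1}$. Since $D^{-1}ZT^{-1}Z^TD^{-1}\preceq D^{-1}$,
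$$\hat S-S(D,Z)=D^{-1}Z\big(T^{-1}-(T+\eta I)^{-1}\big)Z^TD^{-1}\preceq36\varepsilon^2D^{-1}\preceq72\varepsilon I.$$
Finally, $S\succeq S(D,Z)$ because $W\preceq D$. ∎

We can now prove the main result.

THEOREM 2. *There is an absolute constant $C_0$ with the following property. Let $A$ and $M$ be symmetric positive definite, let $G$ be nonsingular, let $0<\varepsilon,\delta\le1/2$, and assume (9).*

(a) *If B-CG is started with $s$ Gaussian columns, then with probability at least $1-\delta$,*
$$(1-\varepsilon)\,\Phi_k((1+\varepsilon)s)\le\frac1s\sum_{m=1}^s\|e_m^{(k)}\|_A^2\le(1+\varepsilon)\,\Phi_k((1-\varepsilon)s).$$

(b) *Let a column with any fixed initial error $e^{(0)}$ be appended to the $s$ Gaussian columns, and put $f=A^{1/2}e^{(0)}$. With probability at least $1-\delta$,*
$$\|e^{(k)}\|_A^2\le(1+\varepsilon)\,\phi_k((1-\varepsilon)s,f).$$
*If also $s\ge C_0\nu k\varepsilon^{-12}$, then with probability at least $1-\delta$,*
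$$\|e^{(k)}\|_A^2\ge(1-\varepsilon)\,\phi_k((1+\varepsilon)s,f).$$

*Proof.* It suffices to obtain the outer factors in the form $1\pm C\varepsilon$. We may then replace $\varepsilon$ by $\varepsilon/C$, enlarge $C_0$, and use monotonicity in $t$.

For the upper bounds we use Case U with $t=(1-\varepsilon)s$. If that value is at least $t_*$, we let $t\uparrow t_*$ instead and use Lemma 1(c). For the lower bounds we use Case L; if $(1+\varepsilon)s\ge t_*$ there is nothing to prove.

(a): Let $p$ attain $\Phi_k(t)$, which is positive, and put $U_0=W^{1/2}p(H)G/\sqrt{\Phi_k(t)}$. By the optimality of $p$, the matrices $U_0,U_1,\dots,U_k$ are orthonormal for $\|\cdot\|_F$. Let $Y=U_0\Omega$, with columns $y_l$. By (7),

$$\frac1s\sum_m\|e_m^{(k)}\|_A^2=\Phi_k(t)\cdot\frac1s\operatorname{tr}[Y^TSY]. \tag{14}$$

We show that $h=s^{-1}\operatorname{tr}[Y^T\hat SY]$ is close to 1.

Since $y_l$ and $\hat S_l$ are independent, Lemma 6(b) gives $|\mathbb E\,y_l^T\hat S_ly_l-1|\le C\varepsilon^3$. By (12),
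$$0\le y_l^T\hat S_ly_l-y_l^T\hat Sy_l\le\eta^{-1}\sum_{j=1}^kq_j^2,\qquad q_j=\sqrt\tau\,\omega_l^TU_j^T\hat S_lU_0\,\omega_l.$$
Given the other columns, $q_j$ has mean $\bar q_j=\sqrt\tau\operatorname{tr}[U_j^T(\hat S_l-I)U_0]$. We split $\sum_j\mathbb Eq_j^2$ into three parts. The variance formula for a Gaussian quadratic form and Lemma 3 give
$$\sum_j\mathbb E(q_j-\bar q_j)^2\le2\tau\,\mathbb E\sum_j\|U_j^T\hat S_lU_0\|_F^2\le\frac2{s\theta^2}.$$
Lemmas 6(a) and 3 give
$$\sum_j\operatorname{Var}\bar q_j\le\Lambda^2\tau\sum_j\|U_jU_0^T\|_F^2\le\Lambda^2\zeta.$$
Bessel's inequality gives
$$\sum_j(\mathbb E\bar q_j)^2\le\tau\|\mathbb E\hat S_l-I\|^2.$$
By (9), (11), and Lemma 6(b), each part is at most $C\varepsilon^6$. Since $\eta\ge\varepsilon^4$, we obtain $|\mathbb Eh-1|\le C\varepsilon$.

As a function of $\Omega$, $h$ satisfies
$$\|\nabla h\|\le s^{-1}\big(2\theta^{-1}\|Y\|_F+\Lambda\|Y\|_F^2\big).$$
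The function $\|Y\|_F$ is 1-Lipschitz with mean at most $\sqrt s$, and $2L\le s$. Hence $\mathbb E\|Y\|_F^{2L}\le(Cs)^L$, and $\|Y\|_F^2\le4s$ with probability at least $1-e^{-L}$. Inequality (8) with $q=L$ gives
$$(\mathbb E|h-\mathbb Eh|^L)^{1/L}\le C\sqrt L\,\big(\theta^{-1}s^{-1/2}+\Lambda\big)\le C\varepsilon.$$
By Markov's inequality, $|h-1|\le C\varepsilon$ with probability at least $1-e^{-L}$.

Lemma 7 now shows that $s^{-1}\operatorname{tr}[Y^TSY]$ is at most $(1+72\varepsilon)h$ in Case U and at least $h-288\varepsilon$ in Case L. The exceptional events have total probability at most $6e^{-L}\le\delta$. With (14) this proves (a).

(b): For a fixed unit vector $y$, the function $y^T\hat Sy$ is $\Lambda$-Lipschitz. The unit sphere of a fixed subspace $\mathcal Y$ of dimension $r$ has a $\frac14$-net with at most $9^r$ points. A union bound over the net and Lemma 6(b) show that, with probability at least $1-e^{-L}$,
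$$|y^T(\hat S-I)y|\le C\big(\varepsilon^3+\Lambda\sqrt{r+L}\big)\|y\|^2\qquad\text{for all }y\in\mathcal Y.$$
For the upper bound, let $\mathcal Y$ be spanned by the vector $y_p$ whose polynomial attains $\phi_k(t,f)$. For the lower bound, let it be spanned by all the $y_p$, so that $r\le k+1$. Under the respective hypotheses the right side is at most $C\varepsilon\|y\|^2$. Lemma 7 and (7) complete the proof. ∎

NOTE. Under (9), any number that bounds the averaged error with probability greater than $\delta$ is at least $(1-\varepsilon)\Phi_k((1+\varepsilon)s)$. Thus our upper bound matches every valid bound, problem by problem, after relative changes of order $\varepsilon$ in the value and in the block size.

The identity $\operatorname{tr}[I-W_t]=kt$ shows what (1) leaves out. That bound discounts the same $s-1$ eigencomponents at every step. The weight $W_t$ discounts a total of about $ks$ dimensions, and Eq. (4) determines which ones.

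## 5. METHODS FOR INDEFINITE AND NONSYMMETRIC MATRICES

Other minimizing block methods also have the form (3), with the residual norm on the left. For the block minimum residual method of [15], take $H=M^{1/2}AM^{1/2}$ and $f_l=M^{1/2}r_l^{(0)}$, and measure residuals by $\|\cdot\|_M$. For block GMRES with right preconditioning, take $H=AM$ and $f_l=r_l^{(0)}$, and use the Euclidean norm.

THEOREM 3. *Theorems 1 and 2 hold for the distances in (3) whenever $H$ is real and nonsingular. If $H$ is symmetric, then $\nu=\min(k,\chi)$ as before. Otherwise $\nu=k$.*

*Proof.* The proofs of Theorems 1 and 2 do not use Lemma 2, and they nowhere use definiteness of $H$. Nonsingularity enters in Lemma 1(c) and in the statement $\dim\mathcal V=k$. Symmetry enters only in the bound by $\chi$ in Lemma 3. ∎

For nonsymmetric matrices the factor $k$ in (9) is needed. The following construction prescribes the Krylov vectors, as in [10], and exploits the gap between commutative and noncommutative rank [8].

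THEOREM 4. *Let $k\ge6$, $s=k-1$, and $n=k^2+k$. For every $R>0$ there are nonsingular $H$ and $G$ such that, for $s$ Gaussian columns, the average of the squared distances in (3) exceeds $R\,\Phi_k(3s/4)$ with probability at least $0.9$.*

*Proof.* Identify $\mathbb R^n$ with $\mathbb R^{k\times k}\oplus\mathbb R^k$, and let $\mathbf e_a$ be the unit vectors of $\mathbb R^k$. For $\rho>0$, let $\mathcal T$ be the linear map that fixes symmetric matrices and multiplies skew matrices by $\rho$. The vectors
$$b_{a0}=(\mathbf e_a\mathbf e_a^T,\ \rho\mathbf e_a),\qquad b_{aj}=(\mathcal T(\mathbf e_a\mathbf e_j^T),\ 0),\qquad1\le a,j\le k,$$
form a basis. Define $Hb_{aj}=b_{a,j+1}$, with the second index taken modulo $k+1$. Then $H$ is nonsingular, with minimal polynomial of degree $k+1$. We first use the singular matrix $G_0=(b_{10},\dots,b_{k0},0,\dots,0)$ in place of $G$.

Let $x_l\in\mathbb R^k$ consist of the first $k$ entries of $\omega_l$, and let $u$ be a unit vector orthogonal to $x_1,\dots,x_s$. The space in (3) is spanned by the vectors $(\mathcal T(x_l\mathbf e_j^T),0)$, which are all orthogonal to $(uu^T,0)$. So the $l$th distance is at least $|u^T\operatorname{diag}(x_l)u|$. This does not depend on $\rho$. It is almost surely positive: given $u$, the vector $x_l$ has a density on $u^\perp$, and $(u_a^2)_a$ is almost surely not parallel to $u$.

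Now put $t=3s/4$ and $\mu=\rho^2(k-1)/(2t-k-1)>0$. Let $W$ be $\mu I$ on the symmetric matrices and $I$ on their orthogonal complement. The matrices $H^jG_0$, $1\le j\le k$, are orthogonal for $\|\cdot\|_W$, with squared norm
$$\tfrac12\big(\mu(k+1)+\rho^2(k-1)\big)=\mu t.$$
Hence $t\mathcal Q(W)=\mu^{-1}(\mathcal T^2\oplus0)$, and $W$ is an upper solution. The matrix $2W$ satisfies the defining inequality strictly, and $\|G_0\|_{2W}^2=2k(\mu+\rho^2)$ tends to zero with $\rho$.

Choose $\rho$ so small that the average squared distance exceeds $2R\|G_0\|_{2W}^2$ with probability at least $0.95$. Then take a nonsingular $G$ close to $G_0$. The matrix $2W$ remains an upper solution, so $\Phi_k(t)\le\|G\|_{2W}^2$. The $ks$ spanning vectors are almost surely independent at $G_0$, so the distances are almost surely continuous there. The conclusion follows for $G$ close enough to $G_0$. ∎

Taking $\varepsilon=1/4$ and $\delta=1/2$, we see that $\nu=k$ in Theorem 3 cannot be replaced by $o(k/\ln^3k)$.

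## 6. REMARKS AND CONCLUSIONS

For large Gaussian blocks, Eq. (4) determines the convergence of the preconditioned B-CG algorithm in the sense of (2). This answers O'Leary's question about eigenvalue distributions for every distribution, within the range (9). When $GG^T$ commutes with $H$, that range contains no restriction on $k$. In that case, in a common eigenbasis in which $GG^T=\operatorname{diag}(c_i)$, the matrix $W_t$ is diagonal and (4) reads
$$w_i^{-1}=1+t\,c_i\sum_{j=1}^kv_j(\lambda_i)^2.$$
Here the $v_j$ are polynomials of degree at most $k$ that vanish at zero and are orthonormal for the masses $c_iw_i$ at the points $\lambda_i$.

The results have limits. O'Leary's theorem applies to deterministic blocks and to small $s$, and ours do not replace it there. The power $\varepsilon^{-14}$ has not been optimized, so Theorem 2 describes the behavior of large blocks and is not a numerical certificate for moderate ones. Theorem 1 has explicit constants but loses a logarithmic factor in the block size. Rounding errors are not considered.

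Two questions remain open. We do not know whether $\nu$ can be dropped from (9) when $H$ is symmetric and the covariance is arbitrary. By Theorem 4, a proof would have to use the symmetry. We have also not proved the lower bound for non-Gaussian columns.
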